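# A Short Convergence Proof for Adaptive Nash Equilibrium Seeking in Networked Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives one short proof of the three convergence theorems of Ye and Hu on fully distributed Nash equilibrium seeking. They concern a node-based and an edge-based adaptive law on a connected undirected graph, and the edge-based law under switching among such graphs. The game has at least two players and a globally Lipschitz, strongly monotone pseudo-gradient. The energy that the players feed into the estimator is at most linear in the accumulated squared consensus error, while the energy removed by the adaptive gains is quadratic in it. The accumulated error is therefore finite, and convergence from every initial condition follows without a reference gain, a definiteness test for cross terms or an invariance principle. The same inequality gives Lyapunov stability at sufficiently large gains, and an example shows that stability can fail at smaller ones. The proof needs no dwell time, and it extends to the node-based law on fixed strongly connected directed graphs.

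## I. INTRODUCTION

Consensus-based strategies let the players of a networked game reach a Nash equilibrium while communicating only with their neighbors. Each player estimates the action profile and follows its own gradient at that estimate [2]. A fixed consensus gain must exceed a threshold that depends on the whole game and network. Ye and Hu [1] avoided this requirement by letting each gain integrate a local squared error. Their convergence proofs have three steps.

1. Build a Lyapunov function from the action error, the estimation error and the distance of the gains from an undetermined reference gain.
2. Collect the cross terms of its derivative in a $2\times2$ matrix, and choose the reference gain to make that matrix positive definite.
3. Apply LaSalle's invariance principle, or the LaSalle–Yoshizawa theorem if the graph switches.

De Persis and Grammatico [3] had used this scheme for a related adaptive algorithm, and Bianchi and Grammatico [4] extended it to generalized games. Cao and Yin [5] separate the estimator from the game, but their observer has an additional discontinuous term and its convergence theorem assumes bounded inputs. Ye, Ding and Xu [6] point out that the analysis of [1] relies on symmetric communication, and they give a different design for directed graphs.

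The present paper dispenses with all three steps. **It suffices to compare a linear and a quadratic function of one scalar, the accumulated squared consensus error.** This kind of comparison is classical in high-gain adaptive stabilization; see Willems and Byrnes [7] and Ilchmann [8]. Here gradient play takes the role that stable zero dynamics have there. The algorithms and the elementary derivative computations for undirected graphs are those of [1]. The contributions are as follows.

1. Theorems 1–3 of [1] are derived from a single scalar inequality, (10) below, under the Lipschitz, monotonicity and connectivity assumptions of [1].
2. Second derivatives of the objective functions and a dwell time for the switching signal are shown to be unnecessary.
3. For the same games, the unmodified node-based law is shown to converge on every fixed strongly connected directed graph.

Section II states the problem and Section III proves the main results. Section IV treats switching and directed graphs. Section V examines stability in an example, and Section VI concludes.

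## II. MOTIVATION AND PROBLEM STATEMENT

Let $\mathcal V=\{1,\dots,N\}$, $N\ge2$, be the set of players. Player $i$ controls $x_i\in\mathbb R$ and faces the problem

$$\min_{x_i}f_i(\mathbf x),\qquad \mathbf x=[x_1,\dots,x_N]^T. \tag{1}$$

It keeps an estimate $\mathbf y_i=[y_{i1},\dots,y_{iN}]^T$ of $\mathbf x$ and moves according to

$$\dot x_i=-\nabla_if_i(\mathbf y_i), \tag{2}$$

where $\nabla_if_i=\partial f_i/\partial x_i$. The strategies of [1] differ only in how they update the estimates, so we analyze (2) once for all of them.

**Definition 1.** A profile $\mathbf x^*$ is a *Nash equilibrium* if no player $i$ can lower $f_i$ by changing only $x_i^*$.

**Assumption 1.** Each $f_i$ is differentiable in $x_i$.

**Assumption 2.** Each $\nabla_if_i$ is Lipschitz on $\mathbb R^N$. We write $l$ for a common Lipschitz constant.

**Assumption 3.** For some $m>0$, the pseudo-gradient $\mathcal P=[\nabla_1f_1,\dots,\nabla_Nf_N]^T$ satisfies
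$$(\mathbf x-\mathbf x')^T(\mathcal P(\mathbf x)-\mathcal P(\mathbf x'))\ge m\|\mathbf x-\mathbf x'\|^2\quad\text{for all }\mathbf x,\mathbf x'.$$

**Remark 1.** Assumption 1 is weaker than the $C^2$ condition in [1]. The map $\mathbf x\mapsto\mathbf x-\frac{m}{Nl^2}\mathcal P(\mathbf x)$ is a contraction, so $\mathcal P$ has exactly one zero $\mathbf x^*$. Assumption 3 makes each $f_i$ convex in $x_i$, so $\mathbf x^*$ is the unique Nash equilibrium.

We write $A\lesssim B$ if $A\le CB$ for a constant $C>0$ that depends only on the game and the communication graphs. We write $A\asymp B$ if $A\lesssim B\lesssim A$. Let $\mathbf y$ stack the $\mathbf y_i$, and put

$$\mathbf z=\mathbf x-\mathbf x^*,\qquad \mathbf e=\mathbf y-\mathbf 1_N\otimes\mathbf x,\qquad \mathbf E=[\mathbf z^T,\mathbf e^T]^T.$$

Thus $\mathbf e$ has blocks $\mathbf e_i=\mathbf y_i-\mathbf x$ and entries $e_{ij}=y_{ij}-x_j$.

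By (2) and Assumption 2, $\|\dot{\mathbf x}+\mathcal P(\mathbf x)\|\le l\|\mathbf e\|$. Since $\mathcal P(\mathbf x^*)=0$, Assumptions 2 and 3 give, respectively,

$$\|\dot{\mathbf x}\|\lesssim\|\mathbf E\|, \tag{3}$$

$$\frac{d}{dt}\|\mathbf z\|^2\le-2m\|\mathbf z\|^2+2l\|\mathbf z\|\|\mathbf e\|\le-m\|\mathbf z\|^2+\frac{l^2}{m}\|\mathbf e\|^2. \tag{4}$$

## III. MAIN RESULTS

The players communicate over a graph $\mathcal G$ on $\mathcal V$ without self-loops. Set $a_{ij}=1$ if player $i$ receives information from player $j$, and $a_{ij}=0$ otherwise. Let $\mathcal L=\operatorname{diag}\{\sum_ka_{ik}\}-[a_{ij}]$ be the Laplacian, and let

$$M=\mathcal L\otimes I_N+\operatorname{diag}\{a_{11},a_{12},\dots,a_{NN}\}.$$

**Assumption 4.** $\mathcal G$ is undirected and connected.

Under this assumption $M$ is symmetric and

$$\mathbf e^TM\mathbf e=\sum_{i<k}a_{ik}\|\mathbf e_i-\mathbf e_k\|^2+\sum_{i,j}a_{ij}e_{ij}^2. \tag{5}$$

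If (5) vanishes, all $\mathbf e_i$ coincide. Their common $j$th entry is then zero, because player $j$ has a neighbor. Hence $M$ is positive definite.

Both strategies in this section have locally Lipschitz right-hand sides. Their solutions are therefore unique and can be continued as long as they stay bounded.

### A. The node-based strategy

The node-based strategy of [1] combines (2) with

$$\dot y_{ij}=-\theta_{ij}\rho_{ij},\qquad \dot\theta_{ij}=\gamma_{ij}\rho_{ij}^2,\qquad \rho_{ij}=\sum_{k}a_{ik}(y_{ij}-y_{kj})+a_{ij}(y_{ij}-x_j), \tag{6}$$

where $\gamma_{ij}>0$. The initial gains may have either sign.

**Theorem 1.** *Let Assumptions 1–4 hold. From every initial condition, the solution of (2), (6) exists and is bounded on $[0,\infty)$, and:*

1. *$\mathbf x(t)\to\mathbf x^*$;*
2. *$\|\mathbf y(t)-\mathbf 1_N\otimes\mathbf x(t)\|\to0$;*
3. *every gain has a finite limit.*

*Moreover, there is $K>0$, depending only on the game and the graph, such that $\sup_t\|\mathbf E(t)\|\lesssim\|\mathbf E(0)\|$ whenever all initial gains are at least $K$. Every closed-loop equilibrium whose gains all exceed $K$ is Lyapunov stable.*

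*Proof.* Write $\alpha$ for a pair $(i,j)$ and let $\Theta=\operatorname{diag}\{\theta_\alpha\}$. Then $\rho=M\mathbf e$ and $\dot{\mathbf e}=-\Theta\rho-\mathbf 1_N\otimes\dot{\mathbf x}$. The energy $H=\frac12\mathbf e^TM\mathbf e$ has derivative $\rho^T\dot{\mathbf e}$. By (3) and the positive definiteness of $M$,

$$\dot\theta_\alpha=\gamma_\alpha\rho_\alpha^2,\qquad H\asymp\|\mathbf e\|^2\asymp\|\rho\|^2,\qquad \dot H+\sum_\alpha\theta_\alpha\rho_\alpha^2\lesssim\|\mathbf E\|^2. \tag{7}$$

The rest of the proof uses only (4) and (7). On the maximal interval of existence, define

$$s_\alpha(t)=\int_0^t\rho_\alpha^2\,d\tau,\qquad S=\sum_\alpha s_\alpha .$$

*The supplied energy is at most linear in $S$.* Since $\int_0^t\|\mathbf e\|^2d\tau\lesssim S$, integrating (4) gives

$$\|\mathbf z(t)\|^2+\int_0^t\|\mathbf E\|^2d\tau\lesssim\|\mathbf z(0)\|^2+S. \tag{8}$$

*The removed energy is quadratic in $S$.* Let $\kappa=\min_\alpha\theta_\alpha(0)$ and $g=(2\sum_\alpha\gamma_\alpha^{-1})^{-1}$. Since $\theta_\alpha=\theta_\alpha(0)+\gamma_\alpha s_\alpha$, the Cauchy–Schwarz inequality gives

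$$\int_0^t\sum_\alpha\theta_\alpha\rho_\alpha^2\,d\tau=\sum_\alpha\Big(\theta_\alpha(0)s_\alpha+\frac{\gamma_\alpha}{2}s_\alpha^2\Big)\ge\kappa S+gS^2. \tag{9}$$

*Comparison.* Integrate the last relation in (7), add $\|\mathbf z(t)\|^2$ to both sides, and apply (8) and (9). For some $K>0$ depending only on the game and the graph,

$$\boxed{\ \|\mathbf z(t)\|^2+H(t)+gS^2\le K\|\mathbf E(0)\|^2+(K-\kappa)S.\ } \tag{10}$$

Since $g>0$, this bounds $S$, and with it $\mathbf z$, $\mathbf e$ and the gains. So the solution is global, the nondecreasing gains converge, and $\int_0^\infty\|\mathbf E\|^2d\tau<\infty$ by (8).

Let $W=\|\mathbf z\|^2+H\asymp\|\mathbf E\|^2$. By (4), (7) and $\theta_\alpha\ge\kappa$, we have $\dot W\le C'\|\mathbf E\|^2$ for some constant $C'$. Thus $W-C'\int_0^t\|\mathbf E\|^2d\tau$ is nonincreasing and bounded below, so $W$ has a limit. That limit is zero because $W$ is integrable. This proves 1–3.

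Finally, if $\kappa\ge K$, then (10) gives $\|\mathbf E(t)\|\lesssim\|\mathbf E(0)\|$ and $0\le\theta_\alpha(t)-\theta_\alpha(0)\le\gamma_\alpha\sqrt{K/g}\,\|\mathbf E(0)\|$. This proves the stability claims. $\square$

**Remark 2.** In [1], $\mathbf x^*$ is called globally asymptotically stable. The Lyapunov function there is centered at a large reference gain. It yields convergence from all initial conditions and Lyapunov stability of the equilibria with large gains, and Theorem 1 states both. Section V shows that Lyapunov stability at arbitrary gains is false.

**Remark 3.** The whole coupling between the game and the estimator enters (7) as a multiple of $\|\mathbf E\|^2$, and the size of that multiple is irrelevant to convergence. No cross terms have to be balanced. The constant $K$ is the counterpart of the reference gain in [1], but it is read off at the end and never has to be chosen.

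### B. The edge-based strategy

The edge-based strategy of [1] combines (2) with

$$
\begin{aligned}
\dot y_{ij}&=-\sum_ka_{ik}c_{ik}(y_{ij}-y_{kj})-a_{ij}\bar c_{ij}(y_{ij}-x_j),\\
\dot c_{ij}&=a_{ij}\|\mathbf y_i-\mathbf y_j\|^2,\qquad \dot{\bar c}_{ij}=a_{ij}(y_{ij}-x_j)^2.
\end{aligned} \tag{11}
$$

**Theorem 2.** *Under Assumptions 1–4, all conclusions of Theorem 1 hold for (2), (11) with $c_{ij}(0)=c_{ji}(0)$.*

*Proof.* The symmetry $c_{ij}=c_{ji}$ persists, and each $c_{ii}$ is constant. Take $\gamma_\alpha=1$, and let $(\theta_\alpha,\rho_\alpha)$ run over the pairs

$$\big(c_{ik},\,a_{ik}\|\mathbf e_i-\mathbf e_k\|\big)\quad(i<k),\qquad\quad \big(\bar c_{ij},\,a_{ij}e_{ij}\big)\quad(i,j\in\mathcal V).$$

Then $\dot\theta_\alpha=\rho_\alpha^2$, and $\|\rho\|^2=\mathbf e^TM\mathbf e$ by (5). For $H=\frac12\|\mathbf e\|^2$, grouping the two ends of each edge gives

$$\dot H+\sum_\alpha\theta_\alpha\rho_\alpha^2=-\mathbf e^T(\mathbf 1_N\otimes\dot{\mathbf x})\lesssim\|\mathbf E\|^2.$$

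So (7) holds, and the proof of Theorem 1 applies. $\square$

**Remark 4.** Equation (21) of [1] prints $c_{ij}$ in place of $a_{ij}$ in the law for $\bar c_{ij}$. We follow the error system, the proof and the switching law of [1], which all have $a_{ij}$.

## IV. EXTENSIONS TO SWITCHING AND DIRECTED COMMUNICATION

The proof of Theorem 1 only integrates (4) and (7). It therefore remains valid when the functions involved are locally absolutely continuous and these relations hold almost everywhere.

### A. Switching graphs

Let $\sigma:[0,\infty)\to\{1,\dots,p\}$ be measurable, and let the graph at time $t$ be $\mathcal G^{\sigma(t)}$. This includes the signals with positive dwell time considered in [1].

**Assumption 5.** Each of $\mathcal G^1,\dots,\mathcal G^p$ is undirected and connected.

**Theorem 3.** *Under Assumptions 1–3 and 5, all conclusions of Theorem 1 hold for (2), (11) with $a_{ij}=a_{ij}^{\sigma(t)}$ and $c_{ij}(0)=c_{ji}(0)$. The constants do not depend on $\sigma$.*

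*Proof.* The right-hand side is measurable in $t$. It is also locally bounded and locally Lipschitz in the state, uniformly in $t$. By Carathéodory's theorem [10, Sec. I.5], such an equation has a unique locally absolutely continuous solution, which continues as long as it stays bounded.

The energy $H=\frac12\|\mathbf e\|^2$ does not depend on the graph. The proof of Theorem 2 therefore gives (7) almost everywhere, with the worst constants among the $p$ graphs. $\square$

**Remark 5.** Theorems 2 and 3 extend to nonsymmetric initial gains. Each difference $c_{ik}-c_{ki}$ is constant in time. Taking $(c_{ik}+c_{ki})/2$ as the gain changes the formula for $\dot H$ by at most a constant times $\|\mathbf e\|^2$. Thus (7) holds, with constants that also depend on a bound for these differences.

### B. Directed graphs

For a directed graph only the energy has to change. We use a weighted $\ell^1$ norm, as Sun, Rantzer, Li and Robertsson [9] do for linear systems with diagonal gains.

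**Theorem 4.** *Let Assumptions 1–3 hold, and let $\mathcal G$ be a fixed strongly connected directed graph. Then all conclusions of Theorem 1 hold for (2), (6).*

*Proof.* After a permutation, $M$ is block diagonal with blocks $\mathcal L+\operatorname{diag}\{a_{1j},\dots,a_{Nj}\}$. Each block is irreducible, has nonpositive off-diagonal entries, and has nonnegative row sums that are not all zero. Any such matrix has an entrywise positive inverse [11, Ch. 3]. Hence $w^T=\mathbf 1^TM^{-1}$ has positive entries. With $\rho=M\mathbf e$, put

$$h=\sum_\alpha w_\alpha|\rho_\alpha|,\qquad H=\frac{h^2}{2w_{\min}}\asymp\|\rho\|^2\asymp\|\mathbf e\|^2 .$$

Let $\theta_\alpha^+=\max\{\theta_\alpha,0\}$ and $b=1+\max\{-\kappa,0\}$, where $\kappa$ is the smallest initial gain. Since $\theta_\alpha\ge\kappa$, (3) gives

$$\dot\rho=-M\operatorname{diag}\{\theta_\alpha^+\}\rho+\mathbf u,\qquad\|\mathbf u\|\lesssim b\|\mathbf E\|.$$

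The off-diagonal entries of $M$ are nonpositive, so almost everywhere

$$\frac{d}{dt}|\rho_\alpha|=\operatorname{sgn}(\rho_\alpha)\dot\rho_\alpha\le-\sum_\beta M_{\alpha\beta}\theta_\beta^+|\rho_\beta|+|u_\alpha|.$$

Summing with weights $w_\alpha$ yields $\dot h+\sum_\beta\theta_\beta^+|\rho_\beta|\lesssim b\|\mathbf E\|$. Multiply by $h/w_{\min}$, which is at least every $|\rho_\beta|$, and use $\theta_\beta\le\theta_\beta^+$. This gives

$$\dot H+\sum_\beta\theta_\beta\rho_\beta^2\lesssim b\|\mathbf E\|^2.$$

Thus (7) holds with a constant depending on $b$, which suffices for boundedness and convergence. The stability claims concern positive gains, for which $b=1$. $\square$

## V. AN ANALYTICAL EXAMPLE

This section shows that the stability claims need a condition on the gains. It is not used in the proofs above.

Take two players joined by an edge, with $f_i=10x_i^2$, so that $\mathbf x^*=0$. Use either (6) with $\gamma_{ij}=1$ or (11), and start all gains at $1$. If $x_2,y_{12},y_{22}$ start at zero, they remain zero. The vector $v=[x_1,y_{11},y_{21}]^T$ obeys a linear equation whose matrix depends continuously on the gains. At unit gains, both strategies give the matrix

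$$A=\begin{bmatrix}0&-20&0\\0&-1&1\\1&1&-2\end{bmatrix},\qquad\det(\lambda I-A)=(\lambda+4)(\lambda^2-\lambda+5).$$

We use a Chetaev-type argument. No two eigenvalues of $A$ sum to zero, so $A^TQ+QA=2I$ has a symmetric solution $Q$. The form $U=v^TQv$ takes positive values, since it tends to $+\infty$ along the growing solutions of $\dot v=Av$.

Let $\Delta$ be the total increase of the gains. Then $\dot\Delta\le C\|v\|^2$ for some constant $C$. By continuity, there is $\delta>0$ such that $\dot U\ge\|v\|^2$ while $\Delta\le\delta$.

Choose any $v(0)$ with $\|v(0)\|\le1$ and $U>0$, however small. Theorems 1 and 2 give $v\to0$, so $U$ cannot be nondecreasing forever. Hence $\Delta$ reaches $\delta$ at some time $T$, and at that time $U\ge\delta/C$. Thus $\|v(T)\|$ has a positive lower bound independent of $v(0)$.

The excursion also occurs in the action $x_1$. Suppose that $\sup_t|x_1(t)|\to0$ along a sequence of such solutions. Their states at the times $T$ are bounded by (10). By continuous dependence, a limit point of these states starts a solution with $x_1\equiv0$, $v(0)\ne0$ and gains at least $1$. But $x_1\equiv0$ forces $y_{11}\equiv0$ and then $y_{21}\equiv0$, a contradiction.

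So with unit initial gains, arbitrarily small initial errors move the actions a fixed distance from $\mathbf x^*$ before they converge to it.

## VI. CONCLUSIONS

For games with a globally Lipschitz, strongly monotone pseudo-gradient and connected undirected communication, the three convergence theorems of Ye and Hu follow from one comparison between a linear and a quadratic function. Each strategy requires only a check of the three relations in (7). The same comparison gives Lyapunov stability at large gains. It also covers measurable switching for the edge-based law and fixed strongly connected directed graphs for the node-based law.
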